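# THE CRITICAL TRUNCATION LEVEL IN VENTER'S PROCEDURE AND ITS RANDOMIZED VERSIONS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Venter's adaptive Robbins-Monro procedure estimates the slope $\alpha$ of a regression function at its root from differences with spacing of order $n^{-\gamma}$, $0<\gamma<\frac12$, and truncates the estimate from above at a level $b>\alpha$. For functions with an expansion of order $s\ge2$ at the root, he proved the slope estimate consistent when $b<s\alpha/\gamma$. We show that, under his assumptions, the exact condition is $b\le s\alpha/\gamma$. For every larger $b$ there is an example with normal errors in which, with positive probability, the slope estimate stays at $b$ forever and the root is approached only at the rate $n^{-\alpha/b}$.

We also find the exact condition for centered, bounded random difference schemes with twice continuously differentiable kernels. The number $s$ is then replaced by $2s-1$, $3s-2$ or $\infty$, according to an explicit criterion. If the regression function is monotone near the root, no upper restriction on $b$ is needed.

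**2. Introduction.** An experiment at level $x$ yields a random variable $Y(x)$ with mean $M(x)$, and the root $\theta$ of $M$ is sought. Robbins and Monro [10] introduced recursions such as

$$X_{n+1}=X_n-Y(X_n)/(nA). \tag{1}$$

By the work of Sacks [12], the asymptotic variance is least when $A$ is the unknown slope $\alpha=M'(\theta)$. Venter [15] attained this variance by observing at $X_n\pm c_n$, with $c_n$ of order $n^{-\gamma}$. He replaced $A$ by the mean of the difference quotients obtained so far, truncated to a known interval $[a,b]$ containing $\alpha$. His local smoothness assumption is an expansion of order $s$ at the single point $\theta$.

A cautious experimenter would take $b$ large. However, with

$$\kappa=\gamma b/\alpha, \tag{2}$$

Theorems 1b, 2 and 3 of [15] all require $\kappa<s$. The reason is a possible circularity. An overestimate of the slope slows the process, and a slow process takes its differences too far from the root for the expansion to control them. We ask whether such an overestimate can really sustain itself, and how much can be gained by taking the differences in another way.

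Adaptive procedures based on differences were developed further by Fabian [3] and Wei [16], and with random perturbations by Spall [13] and Pachal et al. [8], among others. It is common in this literature to assume a continuous derivative near $\theta$. All nearby difference quotients are then close to $\alpha$, and the question does not arise. Efficient estimates of other kinds are given by Lai and Robbins [7], Ruppert [11], Polyak and Juditsky [9], and Yu, Banerjee and Ritov [17]. We know of no earlier work deciding whether Venter's restriction is necessary.

For each type of scheme in the following table we prove that the slope estimate is strongly consistent throughout Venter's class of problems if and only if $\kappa\le\kappa^*$. The types are defined in Section 4.

| Type of scheme | Example | $\kappa^*$ |
|---|---|---|
| fixed | Venter's central difference | $s$ |
| unbalanced | skewed random offsets with least squares weights | $2s-1$ |
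| balanced | central difference with a random spacing | $3s-2$ |
| matched | random offsets weighted by the score of their density | $\infty$ |

Sufficiency is proved in Section 4, and the examples are constructed in Section 5.

**3. Conditions and preliminaries.** The law of $Y(x)$ is assumed to depend measurably on $x$. Put $Z(x)=Y(x)-M(x)$ and $\sigma^2(x)=EZ^2(x)$, and fix an integer $s\ge2$. We use the conditions of [15], with the same labels.

MI: $(x-\theta)M(x)$ has a positive lower bound on each compact set not containing $\theta$.

MII: $|M(x)|/(1+|x|)$ is bounded.

MIII: $M(x)-M(y)$ is bounded on the set $|x-y|\le1$.

MIV: $M=P+\delta$, where $P$ is a polynomial of degree at most $s$ with $P(\theta)=0$ and $P'(\theta)=\alpha>0$, and where $\delta(\theta)=0$ and $\delta(x)=o(|x-\theta|^s)$ as $x\to\theta$.

ZI: $\sigma^2(x)$ is bounded.

ZII: $\sigma^2(x)$ is continuous at $\theta$.

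ZIII: $\lim_{K\to\infty}\limsup_{x\to\theta}E[Z^2(x);|Z(x)|>K]=0$.

In all proofs we take $\theta=0$. The first lemma is a variant of Lemma 1 of [15].

LEMMA 1. *Let $z_{n+1}=(1-a_n)z_n+b_n$, where $a_n\to0$, the negative parts $a_n^-$ are summable, and $\sum b_n$ converges. Then $z_n$ is bounded.*

PROOF. Put $t_n=\sum_{j\ge n}b_j$ and $y_n=z_n+t_n$, so that $y_{n+1}=(1-a_n)y_n+a_nt_n$. Once $|t_n|\le1$ and $a_n\le1$, we have $\max(|y_{n+1}|,1)\le(1+2a_n^-)\max(|y_n|,1)$. ∎

The next lemma is the usual local convergence theorem for martingales [4, Chapter 2].

LEMMA 2. *If $\zeta_n$ are martingale differences with bounded conditional variances and $u_n$ is predictable, then $\sum u_n\zeta_n$ converges a.s. on the event $\sum u_n^2<\infty$.*

**4. The procedures.** Let $0<a<\alpha<b<\infty$ and $c_n=c_0n^{-\gamma}$, where $c_0>0$ and $0<\gamma<\frac12$. A *scheme* with $q\ge2$ observations is a random vector of offsets $R_1,\dots,R_q$ and weights $W_1,\dots,W_q$ such that

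$$|R_i|\le1,\qquad EW_i^2<\infty,\qquad \sum W_i=0,\qquad E\sum R_i=0,\qquad E\sum W_iR_i=1. \tag{3}$$

Start from any $X_1$. At step $n$, draw a copy $(R_{ni},W_{ni})_{i\le q}$ of the scheme independently of the past, and take conditionally independent observations $Y_{ni}$ at the levels $X_n+c_nR_{ni}$. Put

$$\bar Y_n=q^{-1}\sum_iY_{ni},\qquad D_n=c_n^{-1}\sum_iW_{ni}Y_{ni},\qquad B_n=n^{-1}\sum_{j\le n}D_j, \tag{4}$$

$$A_n=\min(b,\max(a,B_n)),\qquad X_{n+1}=X_n-\bar Y_n/(nA_n). \tag{5}$$

A scheme is *fixed* if it is nonrandom and its offsets are distinct. Venter's scheme is $R=(1,-1)$, $W=(\frac12,-\frac12)$.

For any scheme, call the average of the laws of the $R_i$ the *sampling law*, and put

$$k(y)=E\sum_iW_i1\{y<R_i\}. \tag{6}$$

By (3), $k$ vanishes outside $[-1,1]$ and has integral 1. The scheme is *smooth* if the sampling law has a density $g$, and both $g$ and $k$ are $C^2$ on the whole line. Writing $C(z)=\int g(y)k(y+z)\,dy$, we call a smooth scheme

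- *matched* if $k=g$;
- *balanced* if $k\ne g$ and $C$ is even;
- *unbalanced* if $C$ is not even.

Each type occurs with $q=2$.

(a) Let $R=(U,-U)$, where $U$ has density proportional to $(1-y^2)^3$ on $[-1,1]$, and let $W_1=-W_2=3U/(1-U^2)$. Then $k'=g'$, so the scheme is matched.

(b) Let $R=(U,-U)$ and $W_1=-W_2=1/(2U)$, where $U$ has a $C^2$ density supported in $[\frac12,1]$. Then $g$ and $k$ are even and $k(0)>0=g(0)$, so the scheme is balanced.

(c) Let $R_1,R_2$ be independent with a common $C^2$ density supported in $[-1,1]$, having mean 0 and moments $\mu_2$ and $\mu_3\ne0$. Let $W_1=-W_2=(R_1-R_2)/(2\mu_2)$. Then $\int zC(z)\,dz=\mu_3/(2\mu_2)$, so the scheme is unbalanced.

For the rest of this section assume MI–MIV and ZI. Define

$$m(x,c)=q^{-1}E\sum_iM(x+cR_i),\qquad \ell(x,c)=c^{-1}E\sum_iW_iM(x+cR_i). \tag{7}$$

From (3) and MIV, as $(x,c)\to(0,0)$,

$$m=\alpha x+O(x^2+c^2),\qquad \ell=\alpha+O(|x|+c)+o\big((|x|+c)^s/c\big). \tag{8}$$

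Write $m_n,\ell_n$ for the values at $(X_n,c_n)$. By MIII, ZI and (3), both $\bar Y_n-M(X_n)$ and $c_nD_n$ have bounded conditional second moments given the past. Hence

$$\zeta_n=\bar Y_n-m_n,\qquad \zeta_n'=c_n(D_n-\ell_n)$$

are martingale differences with bounded conditional variances.

LEMMA 3. *The following hold a.s.*

(i) *$B_n-n^{-1}\sum_{j\le n}\ell_j=o(n^{-\mu})$ for $0\le\mu<\frac12-\gamma$.*

(ii) *$\sum(B_n-B_{n-1})^2<\infty$.*

(iii) *If $u_n$ is predictable and a.s. $O(n^\lambda)$ for some $\lambda<\frac12$, then $\sum u_n\zeta_n/(nA_n)$ and $\sum u_n\zeta_n'/(nA_n)$ converge.*

PROOF. Part (i) follows from Lemma 2 and Kronecker's lemma. The $L^2$ norm of $B_n-B_{n-1}=(D_n-B_{n-1})/n$ is $O(n^{\gamma-1})$. This gives (ii) and, by the Cauchy-Schwarz inequality,

$$\sum n^{-1/2}\,|A_n^{-1}-A_{n-1}^{-1}|\,(|\zeta_n|+|\zeta_n'|)<\infty\quad\text{a.s.} \tag{9}$$

In (iii) we may therefore replace $A_n$ by $A_{n-1}$ and apply Lemma 2. ∎

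LEMMA 4. *$X_n\to\theta$ a.s. If $0<\lambda<\min(\frac12,2\gamma)$ and a.s. $A_n\le\alpha/\lambda$ for all large $n$, then $X_n-\theta=O(n^{-\lambda})$ a.s.*

PROOF. Convergence follows by Blum's method [1]. Put $\tilde X_n=X_n-\sum_{j\ge n}\zeta_j/(jA_j)$. Then $\tilde X_n-X_n\to0$ and $\tilde X_{n+1}=\tilde X_n-m_n/(nA_n)$. By MII the step is $O((1+|\tilde X_n|)/n)$.

Fix $\epsilon>0$. For large $n$, whenever $|\tilde X_n|\ge\epsilon$ the step is directed toward zero and does not cross it. Thus $\tilde X_n$ is bounded, and by MI each such step has length at least a constant times $1/n$. Consequently $\tilde X_n$ enters $(-\epsilon,\epsilon)$ at arbitrarily late times and eventually remains in $(-2\epsilon,2\epsilon)$.

By (8), $z_n=n^\lambda X_n$ satisfies the recursion of Lemma 1 with

$$a_n=n^{-1}\{\alpha/A_n-\lambda+O(|X_n|+n^{-1})\},\qquad b_n=O(n^{\lambda-1-2\gamma})-(n+1)^\lambda\zeta_n/(nA_n).$$

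The series $\sum b_n$ converges by Lemma 3. First use $\lambda/2$ in place of $\lambda$. Then $a_n\ge0$ eventually, so $X_n=O(n^{-\lambda/2})$. This makes $\sum a_n^-$ finite for $\lambda$ itself, and Lemma 1 applies again. ∎

The next lemma allows us to discard a large oscillating part of $\ell$, although the gain depends on that oscillation. Subscripts $x$ and $c$ denote partial derivatives.

LEMMA 5. *Let $h(x,c)$, defined for small $|x|$ and small $c>0$, be $C^2$ in $x$ and $C^1$ in $c$. Suppose that $h$, $ch_x$, $c^2h_{xx}$ and $ch_c$ tend to 0 as $(x,c)\to(0,0)$. If*

$$\limsup\,\{\ell_n-m_nh_x(X_n,c_n)\}\le\beta\quad\text{a.s.}, \tag{10}$$

*then $\limsup B_n\le\beta$ a.s.*

PROOF. Let $\Lambda(y)=\int_0^y dz/\min(b,\max(a,z))$. Its derivative is Lipschitz, so

$$\Lambda(B_n)-\Lambda(B_{n-1})=\frac{D_n-B_{n-1}}{nA_n}+O\big((B_n-B_{n-1})^2\big).$$

Taylor's formula gives

$$h(X_{n+1},c_{n+1})-h(X_n,c_n)=-\frac{h_x(X_n,c_n)\bar Y_n}{nA_n}+O\Big(\frac{\bar Y_n^2}{n^2c_n^2}\Big)+o(n^{-1}). \tag{11}$$

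Both $O$-terms are a.s. summable. By Lemma 3(iii), $V_n=\Lambda(B_{n-1})+h(X_n,c_n)$ therefore satisfies

$$V_{n+1}-V_n=\frac{\ell_n-m_nh_x(X_n,c_n)-B_{n-1}+o(1)}{nA_n}+\rho_n,$$

where $\sum\rho_n$ converges.

Put $\tilde V_n=V_n+\sum_{j\ge n}\rho_j$. The derivative of $\Lambda^{-1}$ lies in $[a,b]$, so $B_{n-1}=\Lambda^{-1}(\tilde V_n)+o(1)$. For $\beta'>\beta$ and large $n$ we obtain

$$\tilde V_{n+1}\le\tilde V_n+\{\beta'-\Lambda^{-1}(\tilde V_n)\}/(nA_n).$$

Hence $(\tilde V_{n+1}-\Lambda(\beta'))^+\le(1-a/(nb))(\tilde V_n-\Lambda(\beta'))^+$ eventually. These positive parts tend to zero, and the lemma follows. ∎

THEOREM 1a. *Assume* MI–MIV *and* ZI. *Then $A_n\to\alpha$ a.s. in each of the following cases:*

(i) *the scheme is arbitrary and $\kappa\le s$;*

(ii) *the scheme is unbalanced and $\kappa\le2s-1$;*

(iii) *the scheme is balanced and $\kappa\le3s-2$;*

(iv) *the scheme is matched;*

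(v) *the scheme is arbitrary and $M$ is nondecreasing near $\theta$.*

PROOF. It suffices to prove that a.s.

$$A_n\le s\alpha/\gamma\quad\text{for all large }n. \tag{12}$$

Indeed, Lemma 4 then gives $|X_n|^s=O(c_n)$. So $\ell_n\to\alpha$ by (8), and $B_n\to\alpha$ by Lemma 3(i). This settles (i), by what is essentially Venter's argument. In the other cases we shall obtain (10) with $\beta\le2\alpha$. This implies (12), since $s/\gamma>2$.

Say that a function $H(x,c)$ on the region $|x|\ge2c$ has *order* $\nu$ if $H$, $cH_x$, $c^2H_{xx}$ and $cH_c$ are $o(|x|^\nu)$ as $x\to0$, uniformly in $c$. Division by $P(x)$ lowers the order by one.

Fix a smooth $\chi$ equal to 0 on $[-2,2]$ and to 1 outside $(-3,3)$. If $H$ has order 0, then $h=\chi(x/c)H$ has the properties required in Lemma 5. On $|x|\le3c$, (8) gives $\ell-mh_x=\alpha+o(1)$. So only the region $|x|\ge3c$, where $h=H$, needs attention.

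For a smooth scheme put

$$e=\int\delta(x+cy)g(y)\,dy,\qquad f=\int\delta(x+cy)k(y)\,dy,\qquad u=e/P,\qquad v=f/P.$$

After the substitution $z=x+cy$, all derivatives fall on the kernels. Thus $e,f$ have order $s$ and $u,v$ have order $s-1$. By (6), $\ell=-c^{-1}\int M(x+cy)k'(y)\,dy$, which is the $x$-derivative of $\int M(x+cy)k(y)\,dy$. It follows that

$$m=P(1+u)+O(c^2),\qquad \ell=\alpha+f_x+o(1),\qquad Pv_x=f_x+o(1). \tag{13}$$

*Case* (iv). Here $u=v$. With $H=\log(1+u)$, (13) gives $\ell-mH_x=\alpha+o(1)$.

*Case* (ii). With $H=v$ we obtain

$$\ell-mH_x=\alpha-uf_x+o(1)=\alpha+o(|x|^{2s-1}/c)+o(1).$$

Lemma 4 with $\lambda=\gamma/(2s-1)$ gives $|X_n|^{2s-1}=O(c_n)$, so (10) holds with $\beta=\alpha$.

*Case* (iii). The term $uf_x$ can now be removed as well. Put

$$S(y,z)=\tfrac12\{g(y)k'(z)+g(z)k'(y)\},\qquad T(y,z)=\int_{-\infty}^0S(y+t,z+t)\,dt.$$

The corresponding integral over all $t$ is $\frac12\{C'(z-y)+C'(y-z)\}$, which vanishes because $C$ is even. Hence $T$ is a $C^1$ function vanishing outside $[-1,1]^2$, and $T_y+T_z=S$. Define

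$$Q=\iint\delta(x+cy)\,\delta(x+cz)\,T(y,z)\,dy\,dz.$$

Again differentiating the kernel, we find

$$Q_x=-c^{-1}\iint\delta(x+cy)\,\delta(x+cz)\,S(y,z)\,dy\,dz=ef_x. \tag{14}$$

From its definition and (14), $Q$ has order $2s$, and $P\,(Q/P^2)_x=uf_x+o(1)$. With $H=v-Q/P^2$, (13) now gives

$$\ell-mH_x=\alpha+u^2f_x+o(1)=\alpha+o(|x|^{3s-2}/c)+o(1).$$

Lemma 4 with $\lambda=\gamma/(3s-2)$ yields (10) with $\beta=\alpha$.

*Case* (v). The function $k$ has bounded variation. So $k^*(y)=\max(k(y-),k(y))$ is bounded and upper semicontinuous, with integral 1. Choose a $C^2$ function $\tilde k\ge k^*$ vanishing outside $[-2,2]$, such that $\int\tilde k\le2$ and $\tilde k-k^*$ is bounded away from zero on $[-1,1]$. Define $f$ and $v$ using $\tilde k$ in place of $k$.

On $|x|\ge3c$ we have $m/P\to1$, so $(m/P)\tilde k\ge k^*$ everywhere when $x$ is small. The function $\Phi(y)=M(x+cy)$ is nondecreasing on $[-2,2]$. Stieltjes integration by parts gives

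$$\ell\le c^{-1}\int k^*\,d\Phi\le\frac{m}{Pc}\int\tilde k\,d\Phi\le\frac mP\{2\alpha+f_x+o(1)\}=2\alpha+mv_x+o(1).$$

The use of $k^*$ covers any value that $\Phi$ may take at a jump. Thus $H=v$ gives (10) with $\beta=2\alpha$. ∎

THEOREM 1b. *In any case of Theorem* 1a, *suppose also that* ZII *and* ZIII *hold and that $\frac14<\gamma<\frac12$. Then*

$$(qn)^{1/2}(X_n-\theta)\to_{\mathcal L}N(0,\sigma^2(\theta)/\alpha^2).$$

PROOF. We follow the method of [15]. By Lemma 4, $X_n=O(n^{-\lambda})$ for every $\lambda<\frac12$. Then $\ell_n=\alpha+O(c_n)$ by (8), and Lemma 3(i) gives $A_n-\alpha=O(n^{-\mu})$ for some $\mu>0$. From (5),

$$nX_{n+1}=\sum_{j\le n}(X_j-m_j/A_j)-\sum_{j\le n}\zeta_j/A_j.$$

The terms of the first sum are $O(j^{-\lambda-\mu}+j^{-2\gamma})$, so that sum is $o(n^{1/2})$. By (9) and Kronecker's lemma, replacing $A_j$ by $A_{j-1}$ changes the second sum by $o(n^{1/2})$.

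Finally, $\zeta_j$ differs by $O(c_j)$ from the mean of the $q$ errors at step $j$. By ZII the conditional variance of $\zeta_j/A_{j-1}$ tends a.s. to $\sigma^2(\theta)/(q\alpha^2)$, and ZIII gives the conditional Lindeberg condition. These are the hypotheses of the martingale central limit theorem [4, Corollary 3.1]. ∎

**5. The examples.** We say that the procedure is *trapped* by a problem if, for every choice of $X_1$, there is positive probability that

$$A_n=b\ \text{ for all }n,\qquad n^{\alpha/b}(X_n-\theta)\ \text{ tends to a finite nonzero limit}. \tag{15}$$

Call $M$ *nearly linear* if it is $C^\infty$ away from $\theta$, equals $\alpha(x-\theta)$ outside a bounded interval, satisfies $\frac12\alpha\le M(x)/(x-\theta)\le2\alpha$, and satisfies MIV with $P(x)=\alpha(x-\theta)$. Such a function satisfies MI–MIV. Normal errors with bounded continuous variance satisfy ZI–ZIII.

In the next two theorems the constants $a,\alpha,b,c_0,\gamma$ of Section 4 and a number $\sigma>0$ are given.

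THEOREM 2a. *Suppose that the scheme is unbalanced and $\kappa>2s-1$, or that it is balanced or fixed and $\kappa>3s-2$. Then the procedure is trapped by some nearly linear $M$ with independent $N(0,\sigma^2)$ errors.*

THEOREM 2b. *Suppose that the scheme is fixed and $\kappa>s$. Then the procedure is trapped by some nearly linear $M$ with normal errors whose variance is continuous in $x$, lies in $[\frac12\sigma^2,2\sigma^2]$, and equals $\sigma^2$ at $\theta$.*

In both constructions $M(x)=\alpha x$ for $x\le0$, and for small $x>0$

$$M(x)=\alpha x+\alpha x^rw(x), \tag{16}$$

where $r>s$ and $w$ is bounded and smooth on $(0,\infty)$. Cutting off the last term smoothly, sufficiently near zero, makes $M$ nearly linear.

Put $p=\alpha/b=\gamma/\kappa$, so that $p<\gamma/2$. We study the *frozen process*, defined by (4) and $X_{n+1}=X_n-\bar Y_n/(nb)$. The variance bounds for $\zeta_n,\zeta_n'$ and Lemma 3(i) remain valid for it. For a nondegenerate compact interval $J\subset(0,\infty)$, let $\mathcal E$ be the event that $n^pX_n$ tends to a limit $L>0$ with $c_0L^{-\kappa}\in J$.

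LEMMA 6. *Let $M$ be nearly linear and the errors normal, with variances in $[\frac12\sigma^2,2\sigma^2]$. If the frozen process has $n^{-1}\sum_{j\le n}\ell_j\to\infty$ a.s. on $\mathcal E$, then procedure* (5) *is trapped.*

PROOF. Put $L_n=n^pX_n$. As long as $L_n$ stays in a fixed bounded interval, (8) gives

$$L_{n+1}=L_n+O(n^{-1-p})-(n+1)^p\zeta_n/(nb).$$

The drift bounds and the martingale variances are summable. Take $n_0$ large and suppose that $L_{n_0}$ is in the middle third of the interval of admissible limits. By the martingale maximal inequality and convergence theorem, $\mathcal E$ then has conditional probability at least $\frac12$. Since $X_{n_0}$ has an everywhere positive density, $\Pr(\mathcal E)>0$.

On $\mathcal E$ we have $B_n\to\infty$ by Lemma 3(i). So for some $K>0$ the event

$$\mathcal E_K=\mathcal E\cap\Big\{\sum_{j=2}^n(D_j-b)\ge-K\text{ for all }n\ge2\Big\}$$

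has positive probability. Its conditional probability given the first step is a function of $X_2$ alone, and this function is positive on a set of positive Lebesgue measure.

With positive probability the first weight vector is nonzero. It is then not proportional to $(1,\dots,1)$, so $(X_2,D_1)$ has a nonsingular normal law given $X_1$ and the first copy of the scheme. Therefore $\mathcal E_K\cap\{D_1\ge b+K\}$ has positive probability. On this event $B_n\ge b$ for every $n$. Procedure (5), driven by the same random variables, then coincides with the frozen process. ∎

From now on we work with the frozen process on $\mathcal E$. We abbreviate $x=X_n$ and $c=c_n$, and allow the constants in $O$-terms to be random. Expressions not defined at the current $x$ are set equal to zero, which affects only finitely many $n$. Since the errors are normal, a.s. on $\mathcal E$

$$x\asymp n^{-p},\qquad c\asymp x^\kappa,\qquad m_n=\alpha x+O(x^r),\qquad \zeta_n=O(\log n). \tag{17}$$

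Put

$$\Theta(x)=\frac{x^{1-\kappa}}{1-\kappa},\qquad \xi=c\,\Theta'(x)=cx^{-\kappa},\qquad \epsilon=x^{r-1},\qquad N=x^r/c.$$

Then $\xi$ converges to a point of $J$, and for $|y|\le1$

$$\Theta(x+cy)=\Theta(x)+\xi y+O(c/x). \tag{18}$$

Thus a periodic function of $\Theta$ has, along the path, a wavelength comparable with the current spacing.

Call a random sequence *null* if its arithmetic means tend to zero a.s. on $\mathcal E$. Martingale differences with bounded conditional variances, multiplied by predictable factors that are $O(1/c)$ on $\mathcal E$, form a null sequence. This follows from Lemma 2 and Kronecker's lemma. We write $\langle\cdot\rangle$ for the mean over a period in a variable $t$.

LEMMA 7. *Let $H(t,\epsilon,\xi)$ be smooth and $2\pi$-periodic in $t$, for $\epsilon$ near 0 and $\xi$ in a neighborhood of $J$. For every $\nu>0$ the sequence $m_nx^\nu c^{-1}H_t(\Theta,\epsilon,\xi)$ is null.*

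PROOF. Put $h(x,c)=x^\nu\xi^{-1}H(\Theta,\epsilon,\xi)$. Then $h$, $ch_x$, $c^2h_{xx}$ and $ch_c$ are $O(x^\nu)$, and

$$h_x=x^\nu c^{-1}H_t+O(x^{\nu-1}).$$

As in (11),

$$nb\{h(X_{n+1},c_{n+1})-h(X_n,c_n)\}=-m_nh_x-\zeta_nh_x+O\Big(\frac{\log^2n}{nc^2}\Big)+o(1).$$

The left side is null by partial summation, since $h(X_n,c_n)\to0$. The last three terms on the right are null. Hence so is $m_nh_x$, which differs from the stated sequence by $O(x^\nu)$. ∎

PROOF OF THEOREM 2a. In (16) take $w=\varphi(\Theta)$, where $\varphi$ is a trigonometric polynomial to be chosen. Put

$$G(t,\xi)=q^{-1}E\sum_i\varphi(t+\xi R_i),\qquad F(t,\xi)=E\sum_iW_i\varphi(t+\xi R_i).$$

By (18),

$$m_n=\alpha x\{1+\epsilon G(\Theta,\xi)\}+O(c\epsilon),\qquad \ell_n=\alpha+\alpha NF(\Theta,\xi)+O(\epsilon).$$

Define

$$I(\epsilon,\xi)=\frac{\langle F/(1+\epsilon G)\rangle}{\langle1/(1+\epsilon G)\rangle}.$$

The function $(F-I)/(1+\epsilon G)$ has mean zero, so it has a smooth periodic primitive $H$. Lemma 7 with $\nu=r-1$ shows that $N(F-I)$ is null. Thus $\ell_n-\alpha-\alpha NI$ is null, and by Lemma 6 it suffices to arrange that $NI\to\infty$. Since $\langle F\rangle=0$,

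$$I=\{-\epsilon\langle FG\rangle+\epsilon^2\langle FG^2\rangle+O(\epsilon^3)\}\{1+O(\epsilon)\}. \tag{19}$$

Let $\hat g$ be the characteristic function of the sampling law, and let $\hat k(\xi)=\int e^{i\xi y}k(y)\,dy$. Both are entire and equal 1 at zero, and $E\sum_jW_je^{i\xi R_j}=i\xi\hat k(\xi)$. For a smooth scheme the transform of $C$ is $\hat k\,\overline{\hat g}$, which is real exactly when $C$ is even. For a fixed scheme the sampling law is discrete, so $\hat k\not\equiv\hat g$. The following two cases therefore cover the theorem.

*Case* 1: $\hat k\,\overline{\hat g}$ *is not everywhere real, and* $\kappa>2s-1$. Its imaginary part is nonzero at some $\xi_0>0$. We may assume that it is positive there. Otherwise reflect the problem, replacing $M(x)$ by $-M(-x)$ and $(R,W)$ by $(-R,-W)$; this leaves $D_n$ unchanged and conjugates both transforms.

With $\varphi(t)=\cos t$ we have $-\langle FG\rangle=\frac12\xi\operatorname{Im}(\hat k\,\overline{\hat g})$, which is positive on an interval $J$ about $\xi_0$. By (19), $NI$ is positive and of exact order $x^{2r-1-\kappa}$. Choose $r>s$ with $2r-1<\kappa$.

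*Case* 2: $\hat k\,\overline{\hat g}$ *is real,* $\hat k\not\equiv\hat g$, *and* $\kappa>3s-2$. Now $\langle FG\rangle=0$ for every $\varphi$ and $\xi$, by orthogonality of the harmonics. Near zero the ratio $\psi=\hat k/\hat g$ is real, and $\psi(0)=1$. If $\psi(2\xi)=\psi(\xi)$ for all small $\xi>0$, repeated halving would give $\psi=1$ there, and analyticity would give $\hat k\equiv\hat g$. So there is a small $\xi_0>0$ with $\psi(2\xi_0)\ne\psi(\xi_0)$. Take

$$\varphi(t)=\operatorname{Re}\{e^{it}/\hat g(\xi_0)\}\pm\operatorname{Im}\{e^{2it}/\hat g(2\xi_0)\}.$$

At $\xi=\xi_0$ this gives

$$G=\cos t\pm\sin2t,\qquad F=-\xi_0\psi(\xi_0)\sin t\pm2\xi_0\psi(2\xi_0)\cos2t,$$

and hence $\langle FG^2\rangle=\pm\frac12\xi_0\{\psi(2\xi_0)-\psi(\xi_0)\}$. Choose the sign that makes this positive, and an interval $J$ about $\xi_0$ on which $\langle FG^2\rangle$ stays positive. By (19), $NI$ is positive and of exact order $x^{3r-2-\kappa}$. Choose $r>s$ with $3r-2<\kappa$. ∎

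PROOF OF THEOREM 2b. We use a second, much faster oscillation, shared by $M$ and the variance. The process spends more time where the variance is small, and so samples this oscillation unevenly.

Choose $r>s$ and $0<\eta<\frac18$ with $r+3\eta<\kappa$. With $\hat g,\hat k$ as above, choose $\xi_0\in(0,1)$ such that $\hat g(\xi_0)\hat k(\xi_0)\ne0$. Let $\varphi\not\equiv0$ be smooth and $2\pi$-periodic, supported modulo $2\pi$ in an arc of length less than $\frac12\xi_0\min_{i\ne j}|R_i-R_j|$. This length is less than 1, so the first Fourier coefficient of $\varphi^2$ is nonzero. In this proof put

$$F(t,\xi)=\sum_iW_i\varphi^2(t+\xi R_i),\qquad G(t,\xi)=q^{-1}\sum_i\cos(t+\xi R_i-t_0).$$

At $\xi_0$ the first harmonic of $F$ is nonzero, and $G$ is a nonzero sinusoid whose phase is determined by $t_0$. We can therefore choose $t_0$, and a short interval $J$ about $\xi_0$, so that $\langle FG\rangle>0$ on $J$.

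Let $\Omega$ be a primitive of $x^{1/2-1/p}$. For small $x>0$ define

$$w(x)=\varphi(\Theta(x))\cos\Omega(x),\qquad \sigma^2(x)=\sigma^2\{1+x^\eta\cos(\Theta(x)-t_0)+x^{2\eta}w(x)\}. \tag{20}$$

Put $\sigma^2(x)=\sigma^2$ for $x\le0$, and cut off the perturbation of the variance in the same way as that of $M$.

Write $w_i,\Theta_i,\Omega_i$ for the values at $x+cR_i$. If $J$ is short enough, (18) and the choice of $\varphi$ give $w_iw_j=0$ for $i\ne j$ and all large $n$. We have

$$\ell_n=\alpha+\alpha N\sum_iW_iw_i+o(1). \tag{21}$$

Moreover, $\zeta_n$ is conditionally normal with variance $\sigma^2V/q$, where, since $c/x=O(x)$,

$$V=U+q^{-1}x^{2\eta}\sum_jw_j+O(x),\qquad U=1+x^\eta G(\Theta,\xi). \tag{22}$$

Write $\simeq$ between two sequences whose difference is a null sequence plus $O(Nx^{4\eta})$. We claim that, for $j=1,2$ and each $i$,

$$u_nV\cos(j\Omega_i)\simeq0 \tag{23}$$

whenever $u_n$ is predictable, $u_n=O(N)$ and $u_{n+1}-u_n=O(N\log n/(nc))$.

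To prove this, put $\omega_n=j\Omega_i$ and $\tau_n=j\Omega'(x+cR_i)/(nb)$. By (17), $\tau_n\asymp x^{1/2}$. The increment of $X_n+c_nR_i$ is $-\zeta_n/(nb)+O(x/n)$. Since $\Omega''=O(\Omega'/x)$ and $nx^2$ grows as a positive power of $n$,

$$\omega_{n+1}-\omega_n=-\tau_n\zeta_n+O(\tau_nx).$$

Expanding the cosine to second order gives

$$\tau_n^{-2}(\cos\omega_{n+1}-\cos\omega_n)=\tau_n^{-1}\zeta_n\sin\omega_n-\tfrac12\zeta_n^2\cos\omega_n+O(x^{1/2}\log^3n). \tag{24}$$

Multiply (24) by $u_n$. We have $u_n/\tau_n^2=O(x^{r-1}/c)=o(n)$, and the increments of $u_n/\tau_n^2$ are $O(x^{r-1}\log n/(nc^2))=o(1)$. So the left side becomes null, by partial summation. The first term on the right becomes null because $u_n/\tau_n=O(1/c)$. In the second term, replacing $\zeta_n^2$ by its conditional mean $\sigma^2V/q$ changes the product by a null sequence. The remainder becomes $O(Nx^{4\eta})$, since $4\eta<\frac12$. This proves (23).

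The increments of $\Theta_i$, $U$ and $\log N$ are $O(\log n/(nc))$, so we may apply (23) with $j=1$ and $u_n=N\varphi(\Theta_i)/U$. By (22) and the relation $w_iw_j=0$ for $i\ne j$,

$$Nw_i\simeq-Nx^{2\eta}w_i^2/(qU).$$

Next apply (23) with $j=2$ and $u_n=Nx^{2\eta}\varphi^2(\Theta_i)/U^2$. Since $V/U=1+O(x^{2\eta})$ and $w_i^2=\frac12\varphi^2(\Theta_i)(1+\cos2\Omega_i)$, we get

$$Nw_i\simeq-Nx^{2\eta}\varphi^2(\Theta_i)/(2qU).$$

Insert this in (21), and use (18) and $1/U=1-x^\eta G+O(x^{2\eta})$. The result is

$$\ell_n-\alpha\simeq\frac{\alpha}{2q}N\{-x^{2\eta}F+x^{3\eta}FG\}, \tag{25}$$

with $F$ and $G$ evaluated at $(\Theta,\xi)$.

Now apply Lemma 7 to periodic primitives of $F$ and of $FG-\langle FG\rangle$, with $\nu=r-1+2\eta$ and $\nu=r-1+3\eta$ respectively. Since $m_n=\alpha x(1+O(x))$, (25) becomes

$$\ell_n-\alpha\simeq\frac{\alpha}{2q}Nx^{3\eta}\langle FG\rangle.$$

The right side is positive and of exact order $x^{r+3\eta-\kappa}$. It tends to infinity and dominates the error $O(Nx^{4\eta})$. Lemma 6 completes the proof. ∎

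REMARKS. Theorems 1a, 2a and 2b establish the table of Section 2. The rate in (15) is the worst possible, since for $\kappa>s$ Lemma 4 gives $X_n-\theta=O(n^{-\alpha/b})$ a.s. for every problem in the class.

For $\gamma\ge\frac14$ the guaranteed exponent therefore drops abruptly at the critical level. Take Venter's scheme with $s=2$ and his recommended value $\gamma=\frac14$. For $b\le8\alpha$ the error is a.s. $O(n^{-\lambda})$ for every $\lambda<\frac12$. For any $b>8\alpha$ it can decrease more slowly than $n^{-1/8}$. The random spacing of example (b) moves the critical level to $16\alpha$, and the scheme of example (a) removes it, still with two observations per step.

**6. Concluding remarks.**

1. The failure belongs to the method of estimating the slope. The examples satisfy Sacks' conditions, so recursion (1) with $A=\alpha$ attains its usual variance on them. So does every matched scheme with $\frac14<\gamma<\frac12$, by Theorem 1b. The examples are necessarily irregular: $M$ cannot be monotone near $\theta$, by Theorem 1a(v), nor continuously differentiable there.

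2. We have shown that (15) has positive probability, which rules out consistency of $A_n$ and tightness of $n^{1/2}(X_n-\theta)$. We give no numerical lower bound for this probability.

3. The example of Theorem 2b uses a nonconstant variance, as Venter's conditions permit. If only independent, identically distributed normal errors are allowed, the critical values for smooth schemes are unchanged. For fixed schemes our results then place the critical value between $s$ and $3s-2$, and we have not determined it.

4. Several ingredients are known from other settings. Weighting by the score of a smoothing density underlies the smoothed functional method of Katkovnik and Kulchitsky [5] and Stein's identity [14]. What is shown here is that, among smooth schemes, the identity $k=g$ is necessary as well as sufficient for removing the restriction on $b$. The functions $h$ in Lemmas 5 and 7 are perturbed test functions in the sense of Kushner and Yin [6]. The uneven sampling in Theorem 2b is akin to the effect of state-dependent diffusion studied by Büttiker [2].
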